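# A SHORT CONVERGENCE PROOF FOR NONLINEAR ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzkron, Rose, and Wilkes showed that suitably damped Newton iteration with exact nonlinear elimination (NlEm) converges globally and quadratically, provided that certain level sets and inverse Jacobians are bounded and the Jacobian is Lipschitz. We give a short, self-contained proof under the same assumptions. One lemma constructs the eliminated variables and bounds their error by the residual. The theorem then follows from a Taylor expansion of the original system, with no estimate on the reduced Jacobian. The lemma also gives the residual bounds and the local order of convergence of approximate NlEm when the inner and linear solves are sufficiently accurate.

**Key words.** nonlinear elimination, damped Newton method, global convergence, implicit function

**AMS subject classifications.** 65H10, 65H20

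## 1. Introduction.

Let a system of $n$ equations in $n$ unknowns be written in two blocks,

$$g(w)=\begin{bmatrix}g_1(u,v)\\ g_2(u,v)\end{bmatrix}=0,\qquad w=(u,v), \tag{1.1}$$

where $u$ and $g_1$ have $j$ components. Nonlinear elimination solves the first block for $u=h(v)$ and applies a damped Newton method to

$$f(v)\equiv g_2(h(v),v)=0. \tag{1.2}$$

Denote the blocks of $g'$ by $g_{11},g_{12},g_{21},g_{22}$. At the point $(h(v),v)$, implicit differentiation gives $f'=g_{22}-g_{21}g_{11}^{-1}g_{12}$. Thus, at that point,

$$Pg=f,\qquad Pg'=[\,0\quad f'\,],\qquad\text{where } P=[\,-g_{21}g_{11}^{-1}\quad I\,]. \tag{1.3}$$

The Newton direction for $f$ is therefore the $v$-part of the Newton direction for $g$.

Lanzkron, Rose, and Wilkes [8, Thm. 4.2] proved that, under Assumptions A1–A5 below, this method converges quadratically from every point of a given level set of $\|g\|$ at which $g_1=0$. They apply the convergence theory of Bank and Rose [2] twice, first to $g_1$ and then to $f$. The second application requires $f'$ to be Lipschitz, which they deduce from a perturbation bound for Schur complements and a Lipschitz bound for $h$.

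Our proof works with $g$ alone. A Newton step for $g$ with damping parameter $t$ multiplies $g$ by $1-t$, up to a second-order error. If $g_1$ vanishes before the step, it is of second order after the step. Restoring $g_1=0$ then moves the point by a second-order amount, and the factor $1-t$ survives. Lemma 3.1 makes this uniform over the level set. It also specifies which root $h(v)$ is meant when $g_1(\cdot,v)$ has several. We quote no convergence theorem, and we use the local implicit function theorem only to identify $h$ and justify (1.3).

The ingredients have a history. Two-level Newton methods were studied by Rabbat, Sangiovanni-Vincentelli, and Hsieh [11]. The view of elimination as a full Newton step followed by a correction underlies the implementation in [8, §6]. It also appears for block bordered systems in Zhang, Byrd, and Schnabel [14], with globalized variants in [6], for optimization in Shearer and Gilbert [13], and in nonlinear preconditioning [3, 7]. A recent variant is analyzed locally in [9]. That the return to a manifold after a tangent step is of second order is familiar from retractions [1]. Our damping rule comes from [2], and the conditions on linear residuals are of the type introduced in [5]. Lemma 3.1 combines the summation of Newton steps in [8, Prop. 3.3] with a connectedness argument known from proofs of global inversion theorems by flows [4]; see also [12]. Our contribution is to assemble these ideas into a direct proof of the global theorem of [8], of which we know no other proof than the original.

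In §2 we state the algorithm, and in §3 we give the assumptions and prove the lemma. The main theorem is proved in §4. Section 5 treats approximate solves and recovers Theorems 5.3 and 5.4 and Corollary 5.5 of [8]. The first of these needs a small correction, as an example in §6 shows.

## 2. Algorithm overview.

**2.1. NlEm algorithm.** Starting from $w_0=(u_0,v_0)$, step $k$ has three parts.

1. Compute $x_k=(\Delta u_k,\Delta v_k)$ with $g'(w_k)x_k=-g(w_k)+r_k$, where $r_k$ is the residual of the linear solver.
2. Choose $t_k\in(0,1]$ and set $v_{k+1}=v_k+t_k\Delta v_k$.
3. Compute an approximation $u_{k+1}$ to $h(v_{k+1})$ and set $w_{k+1}=(u_{k+1},v_{k+1})$.

The method is *exact* if $r_k=0$ and $u_k=h(v_k)$ for all $k$. By (1.3), it is then the damped Newton method for (1.2).

**2.2. Damping.** In [8] the $t_k$ are assumed to be chosen appropriately, following [2]. For the exact method we require only that

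$$\|f(v_{k+1})\|\le\theta\|f(v_k)\|,\qquad 1-t_k\le\kappa\|f(v_k)\| \tag{2.1}$$

for some fixed $\theta\in(0,1)$ and $\kappa\ge0$. We show in §4 that such steps exist, that the rule of [2] and ordinary backtracking both produce them, and that the second condition is necessary for quadratic decrease of the residual.

## 3. Preliminaries.

**3.1. Assumptions.** As in [8], we use a fixed $\ell^q$ norm and the induced matrix norms. Padding with zeros preserves the norm of a vector or matrix, and passing to a block does not increase it.

Let $g$ be differentiable, and fix a level $\lambda>0$, usually the norm of the initial residual. We keep the labels and constants of [8], but list A3 last because its domain depends on the other assumptions.

*Assumption* A1. The set $S_0=\{w:\|g(w)\|\le\lambda\}$ is nonempty and bounded.

*Assumption* A2. On $S_0$, the matrix $g'$ is invertible and $\|g'^{-1}\|\le k_1$.

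Put $R=\max_{S_0}\|w\|+k_1\lambda$ and

$$S_1=\{w:\|w\|\le R\},\qquad V=\{v:\|v\|\le R\},\qquad \gamma=\max_{S_1}\|g_1\|.$$

*Assumption* A4. The set $T_0=\{(u,v):v\in V,\ \|g_1(u,v)\|\le\gamma\}$ is bounded.

*Assumption* A5. On $T_0$, the matrix $g_{11}$ is invertible and $\|g_{11}^{-1}\|\le k_5$.

*Assumption* A3. The map $g'$ has Lipschitz constant $k_2$ on

$$T_1=\Big\{(u,v):v\in V,\ \|u\|\le\max_{(u',v')\in T_0}\|u'\|+k_5\gamma\Big\}.$$

The sets $T_0$ and $T_1$ are called $S_0(g_1)$ and $S_1(g_1)$ in [8]. The four sets $S_0\subset S_1\subset T_0\subset T_1$ are compact, and $S_1$ and $T_1$ are convex. With $k_3=\max_{T_1}\|g'\|$, integration along a segment gives, for $y,z\in T_1$,

$$\|g(z)-g(y)\|\le k_3\|z-y\|, \tag{3.1}$$

$$\|g(z)-g(y)-g'(y)(z-y)\|\le\tfrac12k_2\|z-y\|^2. \tag{3.2}$$

**3.2. The implicit function.**

LEMMA 3.1. *Under* A1–A5 *there is a continuous map $h:V\to\mathbb R^j$ such that $g_1(h(v),v)=0$ and*

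$$\|u-h(v)\|\le2k_5\|g_1(u,v)\|\qquad\text{for all }(u,v)\in S_1. \tag{3.3}$$

*Proof.* Fix $\tau\in(0,1]$ with $\tau k_2k_5^2\gamma\le1$. For $w=(u,v)\in T_0$, define

$$N(w)=\big(u-\tau g_{11}(w)^{-1}g_1(w),\ v\big).$$

This step has length at most $\tau k_5\|g_1(w)\|\le k_5\gamma$. Hence $N(w)\in T_1$, and (3.2) gives

$$\|g_1(N(w))\|\le(1-\tau)\|g_1(w)\|+\tfrac12k_2\tau^2k_5^2\|g_1(w)\|^2\le(1-\tau/2)\|g_1(w)\|.$$

So $N$ maps $T_0$ continuously into itself, and

$$\|N^{m+1}(w)-N^m(w)\|\le\tau k_5(1-\tau/2)^m\|g_1(w)\|.$$

The iterates $N^m$ therefore converge uniformly on $T_0$ to a continuous map $\pi$. This map preserves $v$ and satisfies $g_1(\pi(w))=0$ and $\|\pi(w)-w\|\le2k_5\|g_1(w)\|$.

Fix $v\in V$. The zeros of $g_1(\cdot,v)$ are isolated by A5, whereas the slice $\{u:(u,v)\in S_1\}$ is convex and contains $0$. Hence $\pi(\cdot,v)$ is constant on this slice. Define $h$ by $(h(v),v)=\pi(0,v)$. □

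Define $f$ on $V$ by (1.2), and put $c=2k_3k_5$. Since $(h(v),v)\in T_0$ and $g(h(v),v)=(0,f(v))$, inequalities (3.1) and (3.3) give

$$\big|\,\|f(v)\|-\|g(u,v)\|\,\big|\le c\,\|g_1(u,v)\|\qquad\text{for all }(u,v)\in S_1. \tag{3.4}$$

*Remark.* This $h$ is the function that the algorithm uses. By (3.3), every zero of $g_1$ in $S_1$ lies on its graph. In particular, this holds for the output of any exact inner solver if that output passes the norm reduction test, since it then lies in $S_0$.

It is also the usual implicit function. The implicit function theorem [10, Thm. 5.2.4] says that if $g_1$ is $C^1$ near a zero at which $g_{11}$ is invertible, then the nearby zeros form the graph of a $C^1$ function of $v$. It applies at $(h(v),v)$ for $v$ interior to $V$, because A5 forces $\gamma>0$ and so this point is interior to $T_1$. Thus $h$ is $C^1$ in the interior of $V$, and (1.3) holds there. By local uniqueness and connectedness, every continuous solution branch over $V$ through a point of $S_0$ equals $h$.

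## 4. Exact NlEm.

The following is Theorem 4.2 of [8], with the choice of damping made explicit.

THEOREM 4.1. *Let* A1–A5 *hold, and start exact NlEm from $w_0\in S_0$ with $g_1(w_0)=0$.*

1. *There are constants $\theta\in(0,1)$ and $\kappa\ge0$ such that, whenever $w_k\in S_0$, some $t_k\in(0,1]$ satisfies* (2.1).
2. *If the $t_k$ satisfy* (2.1) *with any fixed $\theta\in(0,1)$ and $\kappa\ge0$, then all $w_k$ lie in $S_0$, the $v_k$ converge Q-quadratically to a root $v^*$ of $f$, and the $w_k$ converge Q-quadratically to the root $w^*=(h(v^*),v^*)$ of $g$.*

*Proof.* By (3.3), $u_0=h(v_0)$. Write $\rho_k=\|g(w_k)\|=\|f(v_k)\|$, and suppose that $w_k\in S_0$. Then $\|x_k\|\le k_1\rho_k\le k_1\lambda$, so $z=w_k+tx_k$ lies in $S_1$ for $0\le t\le1$. By (3.2),

$$g(z)=(1-t)g(w_k)+e,\qquad\|e\|\le\tfrac12k_1^2k_2t^2\rho_k^2.$$

Since $g_1(w_k)=0$, we have $\|g_1(z)\|\le\|e\|$. Applying (3.4) at $z$ yields

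$$\big|\,\|f(v_k+t\Delta v_k)\|-(1-t)\rho_k\,\big|\le Kt^2\rho_k^2,\qquad K=\tfrac12(1+c)k_1^2k_2. \tag{4.1}$$

For $t_k=1/(1+2K\rho_k)$ this gives $\rho_{k+1}\le(1-t_k/2)\rho_k$. Part 1 follows with $\kappa=2K$ and $\theta=1-1/(2+4K\lambda)$.

Now assume (2.1). The $\rho_k$ decrease geometrically, so all $w_k$ lie in $S_0$. Since $\|v_{k+1}-v_k\|\le k_1\rho_k$, the $v_k$ converge to some $v^*\in V$, and $f(v^*)=0$ by continuity. Summing the steps and then using (4.1) and (2.1), we obtain

$$\|v_{k+1}-v^*\|\le\frac{k_1}{1-\theta}\,\rho_{k+1}\le\frac{k_1(\kappa+K)}{1-\theta}\,\rho_k^2. \tag{4.2}$$

The point $w^*\in S_0$ is interior to $S_1$, so $(h(v^*),v_k)\in S_1$ for large $k$. At that point (3.3) and (3.1) give $\|h(v^*)-h(v_k)\|\le c\|v_k-v^*\|$. Consequently

$$\|w_k-w^*\|\le(1+c)\|v_k-v^*\|,\qquad\rho_k\le k_3(1+c)\|v_k-v^*\|.$$

The second inequality and (4.2) prove Q-quadratic convergence of $v_k$. The first transfers it to $w_k$. □

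*Remark.* The standard damping rules satisfy (2.1). For $0<\delta<1$, inequality (4.1) shows that the test

$$\|f(v_k+t\Delta v_k)\|\le(1-\delta t)\rho_k \tag{4.3}$$

is passed whenever $Kt\rho_k\le1-\delta$. Any $t_k\ge1/(1+\kappa\rho_k)$ that passes it satisfies (2.1) with $\theta=1-\delta/(1+\kappa\lambda)$. This covers the steps of [2], which pass (4.3) and have the form $1/(1+\kappa_k\rho_k)$ with bounded $\kappa_k\ge0$. It also covers taking the first of $1,\frac12,\frac14,\dots$ that passes (4.3), with $\kappa=2K/(1-\delta)$.

Conversely, (4.1) gives $(1-t_k)\rho_k\le\rho_{k+1}+K\rho_k^2$. Thus $\rho_{k+1}=O(\rho_k^2)$ forces $1-t_k=O(\rho_k)$ as long as $\rho_k\ne0$.

## 5. Approximate NlEm.

We now allow $r_k\ne0$ and $u_k\ne h(v_k)$. As in [8, (5.7)], the iterates are assumed to lie in $S_0$, which the algorithm there enforces by a norm reduction test. Constants in this section do not depend on $k$.

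**5.1. Bounding $\alpha_k$.** In [8], the quality of $\Delta v_k$ as a Newton direction for $f$ is measured by

$$\alpha_k\|f(v_k)\|\equiv\|f(v_k)+f'(v_k)\Delta v_k\|.$$

THEOREM 5.1. *Let* A1–A5 *hold, let $w_k\in S_0$ and $0<p\le1$, and let $\varepsilon$ denote either $\|f(v_k)\|$ or $\|g_2(w_k)\|$. If*

$$\|g_1(w_k)\|\le\varepsilon,\qquad\|r_k\|\le\varepsilon^{1+p}, \tag{5.1}$$

*then $\|g_2(w_k)\|\le(1+c)\varepsilon$ and*

$$\alpha_k\|f(v_k)\|\le(1+k_3k_5)\,\varepsilon^{1+p}+C\varepsilon^2, \tag{5.2}$$

*where $C$ depends only on $k_1,k_2,k_3,k_5$, and $\lambda$.*

*Proof.* Drop the index $k$. Let $y=(h(v),v)$, and evaluate $P$ at $y$, so that $\|P\|\le1+k_3k_5$. The second block of $w+x-y$ is $\Delta v$. Hence (1.3) gives

$$\begin{aligned}f(v)+f'(v)\Delta v&=P\big[g(y)+g'(y)(w+x-y)\big]\\&=P\big[r+(g'(y)-g'(w))x-\big(g(w)-g(y)-g'(y)(w-y)\big)\big].\end{aligned}$$

With $d=\|w-y\|$, Assumption A3 and (3.2) yield

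$$\|f(v)+f'(v)\Delta v\|\le(1+k_3k_5)\big(\|r\|+k_2d\|x\|+\tfrac12k_2d^2\big). \tag{5.3}$$

By (3.3), $d\le2k_5\varepsilon$. If $\varepsilon=\|f(v)\|$, then $\|g(w)\|\le(1+c)\varepsilon$ by (3.4). If $\varepsilon=\|g_2(w)\|$, then $\|g(w)\|\le2\varepsilon$. In both cases $\|g_2(w)\|\le(1+c)\varepsilon$, and $\varepsilon\le(1+c)\lambda$ by (3.4). Since $\varepsilon^p\le1+\varepsilon$, Assumption A2 gives

$$\|x\|\le k_1(\|g(w)\|+\|r\|)\le k_1\big(3+c+(1+c)\lambda\big)\varepsilon.$$

Substitution in (5.3) proves (5.2). □

The choice $\varepsilon=\|g_2(w_k)\|$ gives [8, Thm. 5.4]. The leading coefficient is the same, and $C$ replaces an expression that contains an unspecified constant $c_1$.

The choice $\varepsilon=\|f(v_k)\|$ gives [8, Thm. 5.3], with one difference. There the last term of (5.2) is first written as a multiple of $\|g_2(w_k)\|^2$, which is then bounded in terms of $\|f(v_k)\|$. We prove the resulting bound. The intermediate form follows from (5.2) and (3.4) if in addition $\|g_1(w_k)\|\le\|g_2(w_k)\|$, an inequality used in [8, (5.27)]. Without this inequality it can fail; see §6.

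**5.2. Order of convergence.** The local rate can be obtained directly, without $\alpha_k$.

THEOREM 5.2. *Let* A1–A5 *hold, and fix $0<p\le1$ and $\kappa\ge0$. Let $w_k\in S_0$ be iterates of approximate NlEm, and write $\rho_k=\|g(w_k)\|$ and $z_k=w_k+t_kx_k$. Suppose that, for all $k$,*

$$\|r_k\|\le\kappa\rho_k^{1+p},\qquad1-t_k\le\kappa\rho_k^p, \tag{5.4}$$

$$\|g_1(w_{k+1})\|\le\max\big\{\kappa\rho_k^{1+p},\ \|f(v_{k+1})\|,\ \|g_1(z_k)\|\big\}. \tag{5.5}$$

*If some $\rho_k$ is sufficiently small, then $w_k$ converges to a root of $g$ with Q-order at least $1+p$.*

*Proof.* For small $\rho_k$ we have $\|x_k\|\le2k_1\rho_k\le k_1\lambda$, so $z_k\in S_1$. By (3.2) and (5.4),

$$g(z_k)=(1-t_k)g(w_k)+t_kr_k+O(\rho_k^2)=O(\rho_k^{1+p}).$$

By (3.4) at $z_k$, all three entries in (5.5) are $O(\rho_k^{1+p})$. By (3.3), both $z_k$ and $w_{k+1}$ then lie within $O(\rho_k^{1+p})$ of $(h(v_{k+1}),v_{k+1})$. With (3.1), this gives

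$$\rho_{k+1}=O(\rho_k^{1+p}),\qquad\|w_{k+1}-w_k\|=O(\rho_k).$$

Once $\rho_k$ is small enough, it is therefore at least halved at every step. So $w_k$ converges to a root $w^*$, and

$$\|w_{k+1}-w^*\|=O(\rho_{k+1})=O(\rho_k^{1+p})=O(\|w_k-w^*\|^{1+p}),$$

where the last step uses (3.1). □

Either version of (5.1) implies the bound on $r_k$ in (5.4) for a suitable $\kappa$, because $\varepsilon\le(1+c)\rho_k$. With $p=1$, the first entry of (5.5) covers the tolerance $\|g_1(w_{k+1})\|=O(\|g_2(w_k)\|^2)$ of [8, Cor. 5.5]. The second entry is the inner tolerance of [8, Thm. 5.3]. The third shows that, near a root, an inner iteration started at $z_k$ need only avoid increasing $\|g_1\|$ while remaining in $S_0$. Like [8, Cor. 5.5], Theorem 5.2 is a local statement.

## 6. An example.

We show that, for $\varepsilon=\|f(v_k)\|$, the last term of (5.2) cannot in general be replaced by a multiple of $\|g_2(w_k)\|^2$. In the maximum norm on $\mathbb R^2$, take

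$$g_1=u,\qquad g_2=v+\psi(u),\qquad\psi(u)=2u+\frac{1-\cos100u}{100}.$$

Since $1\le\psi'\le3$ and $|\psi''|\le100$, Assumptions A1–A5 hold for $\lambda=1$, with $k_3=4$ and $k_5=1$. Here $h=0$ and $f(v)=v$.

At $w=(u,-\psi(u))$ we have $g_2=0$ and $|g_1|\le|f|$, so (5.1) holds with $r=0$ and $p=1$. The Newton step has $\Delta v=u\psi'(u)$. As $u\to0$,

$$|f+f'\Delta v|=|u\psi'(u)-\psi(u)|\sim50u^2,\qquad(1+k_3k_5)|f|^2\sim20u^2.$$

No multiple of $|g_2|^2=0$ makes up the difference. The conclusion $\alpha_k=O(\|f(v_k)\|^p)$, for which [8, Thm. 5.3] is intended, is unaffected, since it follows from (5.2).
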